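\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true]{hyperref}

\def\deq{:=}
\def\E{\mathbf{E}}
\def\Pr{\mathbf{P}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\CMI{\mathrm{CMI}}
\def\Sens{\mathrm{Sens}}
\def\hel{\mathsf{h}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Nearly Optimal Conditional Mutual Information\\ Bounds for VC Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that every class of VC dimension $d$ has a learning algorithm that fits every realizable sample of size $n$ exactly and has conditional mutual information $O(d(\log^* n)^2)$. The information is that of the entire output classifier, on the worst-case supersample. This replaces the factor $\log n$ in the bound of Steinke and Zakynthinou, and proves their conjectured $O(d)$ bound, for improper algorithms, up to the square of the iterated logarithm. The bound $O(d)$ itself is attained if the empirical risk may exceed $d/n$ by any fixed iterate of the logarithm. The main technical tool is a sensitivity lemma for nested Gibbs measures on the loss patterns of a sample: Their total squared Hellinger change under deletion of single examples is $O(d)$ per level, whatever the size of the sample.
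\end{abstract}

\section{Introduction}

Information-theoretic generalization bounds \cite{RZ16,XR17} control the generalization error of an algorithm by what its output reveals about the training data. Many such inequalities are now known, and Chu and Raginsky \cite{CR23} have derived a large number of them from a single decorrelation principle. How much of learning theory they can explain depends on a converse question: Can every learnable problem be solved by an algorithm that reveals little?

For ordinary mutual information the answer is negative, even for thresholds on the line \cite{BMNSY18,LM20}. Steinke and Zakynthinou \cite{SZ20} introduced conditional mutual information (CMI) to get around this obstruction. They showed that every class of VC dimension $d$ has an empirical risk minimizer with CMI $O(d\log n)$, and conjectured that the logarithm can be removed. In the realizable case, their conjecture asks for CMI $O(d)$ together with empirical risk $O(d/n)$ \cite{SZ20,SZ20open}. This would certify the optimal population risk $O(d/n)$ by information alone.

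Haghifam et al.~\cite{HDMR21} showed that the logarithm cannot always be removed by a \textit{proper} algorithm, one whose output lies in the class. They also obtained CMI $O(k)$ for classes with a stable sample compression scheme of size $k$. That route does not lead to the conjecture, since stable schemes can require size $\Omega(d^2)$ \cite{Refuting26}, and the standard estimate for general compression schemes \cite{MY16,Cai26} again carries a factor of $\log n$ \cite{SZ20}. Recently, Hanneke and Wang \cite{HW26} proved an $O(d)$ bound for the \textit{evaluated} CMI, a smaller quantity that sees only the losses of the output on the supersample. They left the question for CMI open. To our knowledge, $O(d\log n)$ has remained the best published bound for general VC classes.

We reduce this bound to $O(d(\log^*(n/d))^2)$, with zero empirical risk (Theorem~\ref{thm:interpolate}). We also obtain CMI $O(d)$ with empirical risk $O(\frac dn\log\cdots\log\frac nd)$, for any fixed number of logarithms (Corollary~\ref{cor:linear}). Both results extend to multiclass problems of finite graph dimension. We do not obtain the two conjectured bounds simultaneously, so the exact conjecture is not settled here.

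\subsection{The main idea, informally}

A sample divides the hypotheses into cells according to their pattern of losses. An algorithm has to select a cell and then a hypothesis in it. The difficulty is that the cells themselves depend on the sample, so the identity of the selected hypothesis may disclose many of the examples that delimit its cell. Our construction has three ingredients:

\begin{itemize}
\item \textbf{Gibbs sampling of cells} --- We pick a cell at random, mildly favoring those with few mistakes, and return its first element in a fixed order. Deleting one example merges only cells that are adjacent in the one-inclusion graph. This graph has edge density at most $d$, so the output carries only $O(d)$ nats. The price is that the entropy of the cells, which can be as large as $d\log(n/d)$, draws the output toward hypotheses with about $d\log^2(n/d)$ mistakes.

\item \textbf{Nesting} --- To be more accurate on a given small set of examples, we select the loss pattern on that set first, at a temperature high enough to discount the entropy of all later choices. This can be done for $r$ layers of rapidly increasing size. On a layer of size $N$, the number of mistakes is then $d\,\mathrm{polylog}(N/d)$, and the information grows only linearly in $r$.

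\item \textbf{Voting} --- We draw hypotheses in succession, with the examples sorted into layers by the number of times they have been misclassified. Each layer is exponentially smaller than the one that feeds it. After $O(\log^* n)$ rounds, the majority vote makes so few mistakes that we can afford to list them.
\end{itemize}

\section{Preliminaries}
\label{sec:prelims}

\paragraph{Basic definitions.} Let an instance space $\cZ$, a nonempty hypothesis space $\cW$, and a loss $\ell:\cW\times\cZ\to\{0,1\}$ be given. Throughout, the class $\{\ell(w,\cdot):w\in\cW\}$ has VC dimension at most $d$, where $d\ge1$. In a \textit{classification problem}, $\cZ=\cX\times\cY$, $\cW\subseteq\cY^{\cX}$, and $\ell(w,(x,y))=\1_{\{w(x)\ne y\}}$. The VC dimension of the loss class is then the VC dimension of $\cW$ if $\cY=\{0,1\}$, and the graph dimension of $\cW$ in general.

A sample $s=(z_1,\dots,z_n)$ is \textit{realizable} if some $w\in\cW$ has zero loss on every $z_i$. We write $s\setminus i$ for $s$ with its $i$th entry deleted. An \textit{algorithm} $P$ assigns a finitely supported probability measure $P_s$ on some output space to each $s\in\cZ^n$. We fix a well-ordering of $\cW$. Statements about a fixed sample or supersample involve only finite probability spaces and need no measurability assumptions. For random samples we assume that $\cW$ is countable and each $\ell(w,\cdot)$ is measurable.

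All logarithms are natural. We put $\log^{(0)}x\deq x$ and $\log^{(k+1)}x\deq\log\max\{\log^{(k)}x,1\}$, and we let $\log^*x$ be the least $r\ge1$ with $\log^{(r)}x\le1$. The symbol $\lesssim$ hides absolute constants, which we have not tried to optimize.

\paragraph{VC classes.} We need two facts about a set $V\subseteq\{0,1\}^N$ of VC dimension at most $d$. The first is Sauer's lemma \cite{Sauer72}, in the form
\begin{align}\label{eq:sauer}
\log|V|\le d\log(e+eN/d).
\end{align}
The \textit{one-inclusion graph} of $V$ joins two elements of $V$ when they differ in exactly one coordinate. The second fact, due to Haussler, Littlestone, and Warmuth \cite{HLW94}, is that this graph has at most $d|V|$ edges.

\paragraph{Information-theoretic quantities.} A \textit{supersample} is an array $\tilde s=(z_i^{1},z_i^{-1})_{i=1}^n\in\cZ^{2n}$. Let $\eps$ be uniform on $\{-1,1\}^n$, let $\tilde s^\eps\deq(z_i^{\eps_i})_{i=1}^n$, and draw $W$ from $P_{\tilde s^\eps}$. The distribution-free CMI of $P$ \cite{SZ20} is
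\begin{align*}
\CMI(P)\deq\sup_{\tilde s\in\cZ^{2n}}I(W;\eps).
\end{align*}
The supremum includes supersamples that are not realizable. In particular, $I(W;\eps|\tilde S)\le\CMI(P)$ when $\tilde S$ is drawn i.i.d.\ from any law on $\cZ$.

The squared Hellinger distance is $\hel^2(\mu,\nu)\deq\sum_w(\sqrt{\mu(w)}-\sqrt{\nu(w)})^2$. Our algorithms will also be defined on the samples $s\setminus i$, with all numerical parameters unchanged, and we measure their \textit{sensitivity} by
\begin{align*}
\Sens(P)\deq\sup_{s\in\cZ^n}\sum_{i=1}^n\hel^2(P_s,P_{s\setminus i}).
\end{align*}
This is a Hellinger analogue of the average leave-one-out KL stability of Feldman and Steinke \cite{FS18}. The change of divergence matters, because the support of $P_s$ will vary with $s$. We use the following two estimates (all proofs are deferred to Appendix~\ref{app:proofs}):

\begin{proposition}\label{prop:lsi}
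$\CMI(P)\le2\,\Sens(P)$.
\end{proposition}

\begin{proposition}\label{prop:chain}
Let $\mu$ and $\nu$ be the laws of a sequence $(W_1,\dots,W_T)$ generated by finitely supported kernels $\mu_k(\cdot|w_{<k})$ and $\nu_k(\cdot|w_{<k})$, respectively. Then
\begin{align*}
\hel^2(\mu,\nu)\le10\,\E_\mu\Bigg[\sum_{k=1}^T\hel^2\big(\mu_k(\cdot|W_{<k}),\nu_k(\cdot|W_{<k})\big)\Bigg].
\end{align*}
\end{proposition}

The first is a direct consequence of the logarithmic Sobolev inequality on the cube \cite{Gross75}. Chain rules like the second go back to Jayram \cite{Jayram09}, and we include a short proof for completeness.

\section{The sensitivity lemma}
\label{sec:lemma}

Fix a sample $s$ and disjoint, possibly empty, sets $D_1,\dots,D_r\subseteq\{1,\dots,n\}$, which we call \textit{layers}. Let
\begin{align*}
m_j(w)\deq\sum_{i\in D_j}\ell(w,z_i)
\end{align*}
be the number of mistakes of $w$ on the $j$th layer. A \textit{$j$-cell} is an equivalence class of hypotheses that have the same losses on all examples in $D_1\cup\dots\cup D_j$. The only $0$-cell is $\cW$. The \textit{children} of a $j$-cell are the $(j+1)$-cells contained in it. A cell is always understood to come with its level $j$, and $m_j$ is constant on it.

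Let $t_1,\dots,t_r>0$ be temperatures with $\tau_j\deq t_{j+1}/t_j\le1/2$ for $1\le j<r$, and define
\begin{align*}
\varphi(m)\deq\sqrt{d(d+m)}-d.
\end{align*}
We assign weights to the cells, starting from the finest level. An $r$-cell $C$ has weight $a(C)\deq e^{-\varphi(m_r(C))}$. For a $j$-cell $C$ with $j<r$, let $Z(C)$ be the total weight of its children and, if $j\ge1$, put
\begin{align}\label{eq:weights}
a(C)\deq e^{-\varphi(m_j(C))}Z(C)^{\tau_j}.
\end{align}
Now generate $\cW=C_0\supseteq C_1\supseteq\dots\supseteq C_r$ by choosing each $C_j$ among the children of $C_{j-1}$ with probability $a(C_j)/Z(C_{j-1})$. The \textit{nested Gibbs measure} $G$ is the law of $\min C_r$. We write $G^{\setminus i}$ for the measure obtained in the same way after removing the index $i$ from its layer, if it has one.

\begin{lemma}\label{lm:sensitivity}
For every sample and every choice of layers,
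\begin{align*}
\sum_{i=1}^n\hel^2(G,G^{\setminus i})\le52\,dr.
\end{align*}
\end{lemma}

The key step concerns two cells that merge when an example is deleted. Although their descendants are rearranged at every finer level, the disturbance is controlled by the \textit{smaller} of the two weights. These smaller weights are then summed over the edges of a one-inclusion graph. The square root in $\varphi$ keeps the effect of the energies bounded even on samples that are far from realizable.

The accuracy of $G$ is governed by the following estimate:

\begin{lemma}\label{lm:accuracy}
If $s$ is realizable, then
\begin{align*}
\Bigg\|\sum_{j=1}^rt_j\varphi(m_j)\Bigg\|_{L^2(G)}\le\sum_{j=1}^rt_j\Big(d\log\big(e+e|D_j|/d\big)+\sqrt2\Big).
\end{align*}
\end{lemma}

Recursions like \eqref{eq:weights} are familiar from nested logit models \cite{McFadden78} and from the multilevel entropic regularization of Asadi and Abbe \cite{AA20}, and Lemma~\ref{lm:accuracy} is the usual balance of energy and entropy for such measures. The use of least elements to represent cells comes from \cite{SZ20}. What is new is Lemma~\ref{lm:sensitivity}, which allows the tree of cells to depend on the data.

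\section{Estimates for majority votes}
\label{sec:votes}

Fix an integer $r\ge1$ and set
\begin{align}\label{eq:parameters}
\lambda_1\deq\lambda\deq20+5\log r+5\log^{(r)}(n/d),\qquad\lambda_{j+1}\deq e^{\lambda_j/5},\qquad t_j\deq\lambda_j^{-2}.
\end{align}
Since $e^{x/5}\ge2x$ for $x\ge20$, we have $\lambda_{j+1}\ge2\lambda_j$, so these temperatures are admissible. The algorithm $P^{(r)}$ runs for $2r-1$ rounds. In round $k$, it forms the layers
\begin{align}\label{eq:layers}
D_j^k\deq\Bigg\{i:\sum_{k'<k}\ell(W_{k'},z_i)=r-j\Bigg\},\qquad j=1,\dots,r,
\end{align}
and draws $W_k$ from the corresponding nested Gibbs measure. Its output is $V=(W_1,\dots,W_{2r-1})$. We say that $V$ \textit{fails} on $z$ if $\ell(W_k,z)=1$ for at least $r$ values of $k$.

\begin{theorem}\label{thm:vote}
For all $n,r\ge1$,
\begin{align}\label{eq:vote_info}
\CMI(P^{(r)})\le2\,\Sens(P^{(r)})\le2080\,dr^2.
\end{align}
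Moreover, for every realizable $s\in\cZ^n$,
\begin{align}\label{eq:vote_errors}
\E\big|\{i:V\text{ fails on }z_i\}\big|\le18\,dr\lambda^2.
\end{align}
\end{theorem}

Grouping examples by their number of past mistakes is the device of boosting by majority \cite{Freund95}. Iterated logarithms also appear in Simon's analysis of majority votes \cite{Simon15}, which bounds their risk rather than their information content.

In a classification problem, let ${\rm maj}_V(x)$ be the label assigned to $x$ by at least $r$ of the $W_k$, or $W_1(x)$ if there is no such label. This classifier is correct on every example on which $V$ does not fail. Keeping $r$ fixed, we reach the conjectured amount of information:

\begin{corollary}\label{cor:linear}
For each integer $q\ge1$ there is a constant $c_q$, depending only on $q$, such that every classification problem has an algorithm with CMI at most $c_qd$ whose expected empirical risk on every realizable sample is at most
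\begin{align*}
c_q\,\frac dn\Big(1+\log^{(q)}\frac nd\Big).
\end{align*}
\end{corollary}

The bound on sensitivity also permits adaptive reuse of the data. Suppose that $P^{(r)}$ is run $T$ times on one sample, each time for a class of dimension at most $d$ determined by the earlier outputs. By Propositions~\ref{prop:lsi} and \ref{prop:chain}, the whole transcript has CMI $O(Tdr^2)$.

\section{Estimates for interpolating algorithms}
\label{sec:interpolation}

We now take $r=\log^*(n/d)$ and run $P^{(r)}$. If the sample is realizable, we return ${\rm maj}_V$ with its predictions overwritten by the observed labels at the training examples on which $V$ fails. Otherwise we return ${\rm maj}_V$. This gives our main result:

\begin{theorem}\label{thm:interpolate}
For every classification problem and every $n\ge1$, the algorithm $P$ just described has zero empirical risk, with probability one, on every realizable sample, and
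\begin{align}\label{eq:main}
\CMI(P)\lesssim d\,\big(\log^*(n/d)\big)^2.
\end{align}
\end{theorem}

Naming an arbitrary training example would cost about $\log n$ nats. The corrections are much cheaper, because a decorrelation argument shows that $V$ fails on few points of the entire supersample. Given $V$, one bit for each of these points determines all the corrections.

To see what Theorem~\ref{thm:interpolate} certifies, let $S$ be drawn i.i.d.\ from $P_Z$, let $L(W)$ and $L_n(W)$ be the population and empirical risks of the output classifier, and put ${\rm gen}(W,S)\deq L(W)-L_n(W)$. For losses in $[0,1]$, Corollary~2 of \cite{CR23} gives $\E|{\rm gen}(W,S)|\le\sqrt{24(I(W;\eps|\tilde S)+4)/n}$. If $L_n(W)=0$ almost surely, then $\E[L(W)]\le I(W;\eps|\tilde S)/(n\log2)$ by \cite{SZ20}. Substituting \eqref{eq:main}, we get:

\begin{corollary}\label{cor:risk}
For the algorithm of Theorem~\ref{thm:interpolate} and every $P_Z$,
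\begin{align*}
\E|{\rm gen}(W,S)|\lesssim\sqrt{\frac dn}\,\log^*\frac nd.
\end{align*}
If some $w\in\cW$ has $L(w)=0$, then
\begin{align*}
\E[L(W)]\le\frac{I(W;\eps|\tilde S)}{n\log2}\lesssim\frac dn\Big(\log^*\frac nd\Big)^2.
\end{align*}
\end{corollary}

The optimal risk $O(d/n)$ has long been attainable by other means \cite{HLW94}. The point of Corollary~\ref{cor:risk} is that the information in the full output accounts for this rate up to $(\log^*n)^2$. For a binary class of VC dimension exactly $d$, with $2\le d\le n$, the minimax expected risk is $\Omega(d/n)$ \cite{EHKV89}. Hence every algorithm that interpolates realizable samples has CMI $\Omega(d)$, and \eqref{eq:main} is optimal up to the factor $(\log^*(n/d))^2$ for \textit{every} such class.

\section{Conclusion and future work}

We have determined the conditional mutual information needed for realizable VC learning up to a factor of $(\log^*n)^2$, by combining nested Gibbs measures with majority voting. One factor of $\log^*n$ comes from the number of rounds, and the other from the number of levels in each round. It remains open whether either can be removed while keeping the dependence on $d$ linear. It would also be of interest to find a tail version of Lemma~\ref{lm:sensitivity}, and to sample from nested Gibbs measures without enumerating all loss patterns.

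\appendix
\numberwithin{equation}{section}
\numberwithin{proposition}{section}

\section{Some elementary facts}
\label{app:facts}

For $\tau\in[0,1]$ and a nonzero vector $u$ in a Hilbert space, let $\Phi_\tau(u)\deq\|u\|^{\tau-1}u$, and let $\Phi_\tau(0)\deq0$.

\begin{proposition}\label{prop:radial}
For nonzero $u,u'$ and $\sigma\deq\|u'\|/\|u\|$,
\begin{align*}
\frac{\|\Phi_\tau(u')-\Phi_\tau(u)\|^2}{\|\Phi_\tau(u)\|^2}\le\max\{1,1/\sigma\}\,\frac{\|u'-u\|^2}{\|u\|^2}.
\end{align*}
\end{proposition}
\begin{proof}
Let $\theta\deq\|\Phi_0(u')-\Phi_0(u)\|^2$. The two ratios equal $(\sigma^\tau-1)^2+\sigma^\tau\theta$ and $(\sigma-1)^2+\sigma\theta$. Now use $|\sigma^\tau-1|\le|\sigma-1|$ and $\sigma^\tau\le\max\{\sigma,1\}$.
\end{proof}

The next statement is the weighted form of the edge bound, as used by Haussler \cite{Haussler95}.

\begin{proposition}\label{prop:edges}
Let $p$ be a probability measure on a set $V\subseteq\{0,1\}^N$ of VC dimension at most $d$. Then $\sum_{\{x,y\}}\min\{p(x),p(y)\}\le d$, where the sum is over the edges of the one-inclusion graph of $V$.
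\end{proposition}
\begin{proof}
The set $V_t\deq\{x:p(x)>t\}$ has VC dimension at most $d$, so it spans at most $d|V_t|$ edges. Integrate over $t>0$.
\end{proof}

\begin{proposition}\label{prop:surprisal}
If $p$ is a probability measure on at most $N$ points, then $\|\log(1/p)\|_{L^2(p)}\le\log N+\sqrt2$.
\end{proposition}
\begin{proof}
For $X\sim p$ and $t\ge0$, we have $\Pr[p(X)<e^{-t}/N]\le e^{-t}$. Hence the positive part of $\log(1/p(X))-\log N$ has second moment at most $2$.
\end{proof}

\section{Omitted proofs}
\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:prelims}}

\paragraph{Proof of Proposition~\ref{prop:lsi}.} Let $\eps^{(i)}$ be $\eps$ with its $i$th sign flipped. The logarithmic Sobolev inequality on the cube states that, for every real function $f$,
\begin{align*}
\E[f^2\log f^2]-\E[f^2]\log\E[f^2]\le\frac12\sum_{i=1}^n\E\big[(f(\eps)-f(\eps^{(i)}))^2\big].
\end{align*}
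Fix $\tilde s$, apply this to $f(\eps)=\sqrt{P_{\tilde s^\eps}(w)}$, and sum over the finitely many possible outputs $w$. The result is
\begin{align*}
I(W;\eps)\le\frac12\sum_{i=1}^n\E\big[\hel^2\big(P_{\tilde s^\eps},P_{\tilde s^{\eps^{(i)}}}\big)\big].
\end{align*}
The two samples in the $i$th term coincide once the $i$th entry is deleted. Since $\eps$ and $\eps^{(i)}$ have the same law, the triangle inequality for $\hel$ bounds the $i$th expectation by $4\,\E[\hel^2(P_{\tilde s^\eps},P_{\tilde s^\eps\setminus i})]$. Summing over $i$ gives the claim.

\paragraph{Proof of Proposition~\ref{prop:chain}.} All expectations are under $\mu$. Let $h_k^2$ denote the $k$th conditional squared distance, let $\Delta\deq\E[\sum_kh_k^2]$, and define
\begin{align*}
\Lambda_k\deq\prod_{l\le k}\sqrt{\frac{\nu_l(W_l|W_{<l})}{\mu_l(W_l|W_{<l})}},\qquad\Lambda_0\deq1.
\end{align*}
Then
\begin{align*}
\E[\Lambda_k|W_{<k}]=\Lambda_{k-1}(1-h_k^2/2),\qquad\E[\Lambda_k^2|W_{<k}]\le\Lambda_{k-1}^2,\qquad\hel^2(\mu,\nu)=2(1-\E[\Lambda_T]).
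\end{align*}
Let $\kappa$ be the first $k$ with $\Lambda_k\ge2$, or $T$ if there is none. Optional stopping gives $\E[\Lambda_\kappa^2]\le1$ and
\begin{align*}
1-\E[\Lambda_\kappa]=\E\Bigg[\sum_{k\le\kappa}\Lambda_{k-1}h_k^2/2\Bigg]\le\Delta.
\end{align*}
Consequently $\E[(\Lambda_\kappa-1)^2]\le2\Delta$. On $\{\kappa<T\}$ we have $\Lambda_\kappa\ge2$, and therefore $\Lambda_\kappa\le2(\Lambda_\kappa-1)^2$. It follows that
\begin{align*}
\E[\Lambda_T]\ge\E[\Lambda_\kappa]-\E[\Lambda_\kappa\1_{\{\kappa<T\}}]\ge1-5\Delta,
\end{align*}
which is the desired bound.

\subsection{Proofs for Section~\ref{sec:lemma}}

\paragraph{Proof of Lemma~\ref{lm:sensitivity}.} We first express $\sqrt G$ through nonnegative vectors in $\ell^2(\cW)$. Put $\tau_0\deq0$. For an $r$-cell $C$, let $g(C)$ be the unit vector at $\min C$. For a $k$-cell $C$, define recursively
\begin{align*}
v(C)&\deq e^{-\varphi(m_k(C))/2}g(C)&&(k\ge1),\\
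u(C)&\deq\sum_{B\text{ child of }C}v(B),\qquad g(C)\deq\Phi_{\tau_k}(u(C))&&(k<r).
\end{align*}
These vectors are supported on $C$, so those of distinct $k$-cells are orthogonal. By induction, $\|v(C)\|^2=a(C)$, $\|u(C)\|^2=Z(C)$, and $g(C)/\|g(C)\|$ is the square root of the law of $\min C_r$ given $C_k=C$. In particular, $g(C_0)=\sqrt G$. All vectors and weights attached to the empty set are taken to be zero.

Fix $j$ and $i\in D_j$. Primes will denote the objects constructed after removing $i$ from $D_j$. The cells of levels $k<j$ are unchanged. For $k\ge j$, each primed $k$-cell $C$ is the union of
\begin{align*}
C^b\deq\{w\in C:\ell(w,z_i)=b\},\qquad b\in\{0,1\},
\end{align*}
and the nonempty sets of this form are exactly the original $k$-cells.

\medskip\noindent\textit{Step 1: Merging.} We claim that, for $k\ge j$, every primed $k$-cell $C$, and $b\in\{0,1\}$,
\begin{gather}
\|g(C^b)\|^2\le\|g'(C)\|^2\le\|g(C^0)\|^2+\|g(C^1)\|^2,\label{eq:merge_norm}\\
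\|g'(C)-g(C^b)\|^2\le3\|g(C^{1-b})\|^2.\label{eq:merge_dist}
\end{gather}
We use downward induction on $k$. For $k=r$, the vector of every nonempty cell has norm one, which gives \eqref{eq:merge_norm}. The left-hand side of \eqref{eq:merge_dist} is zero if $C^{1-b}$ is empty, and is at most $2$ otherwise.

Let $j\le k<r$, and let $B$ be a primed child of $C$. Since $i\notin D_{k+1}$, the factor $e^{-\varphi(m_{k+1})/2}$ is the same for $B$, $B^0$, and $B^1$. Thus both inequalities hold for $B$ with $v$ in place of $g$. The children of $C^b$ are the nonempty sets $B^b$. Summing over $B$ and using orthogonality, we see that both inequalities hold for $C$ with $u$ in place of $g$.

Now \eqref{eq:merge_norm} follows because $x\mapsto x^{\tau_k}$ is increasing and subadditive. For \eqref{eq:merge_dist}, there are two cases:
\begin{itemize}
\item If $\|u(C^{1-b})\|\ge\|u(C^b)\|$, then nonnegativity of the vectors and \eqref{eq:merge_norm} give
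\begin{align*}
\|g'(C)-g(C^b)\|^2\le\|g'(C)\|^2+\|g(C^b)\|^2\le3\|g(C^{1-b})\|^2.
\end{align*}
\item Otherwise, let $y\deq\|u(C^{1-b})\|/\|u(C^b)\|<1$. Since $\|u'(C)\|\ge\|u(C^b)\|$, Proposition~\ref{prop:radial} gives
\begin{align*}
\frac{\|g'(C)-g(C^b)\|^2}{\|g(C^b)\|^2}\le3y^2\le3y^{2\tau_k}=\frac{3\|g(C^{1-b})\|^2}{\|g(C^b)\|^2}.
\end{align*}
\end{itemize}

\noindent\textit{Step 2: The level of the deleted example.} Let $C$ be a primed $j$-cell, and let $m$ be its number of mistakes on $D_j\setminus\{i\}$. Put $c\deq e^{-\varphi(m)/2}$ and $\eta\deq\varphi(m+1)-\varphi(m)$, so that
\begin{align*}
v'(C)=c\,g'(C),\qquad v(C^0)=c\,g(C^0),\qquad v(C^1)=e^{-\eta/2}c\,g(C^1).
\end{align*}
By concavity, $\eta\le\frac12\sqrt{d/(d+m)}$. Hence $\eta\le1/2$ and $\eta^2\le d/(4(m+1))$. Applying \eqref{eq:merge_dist} with the $b$ for which $\|g(C^b)\|$ is larger, we get
\begin{align*}
\|v'(C)-v(C^0)-v(C^1)\|&\le(1+\sqrt3)\,c\min_b\|g(C^b)\|+(e^{\eta/2}-1)\|v(C^1)\|\\
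&\le(1+\sqrt3)\,e^{1/4}\min_b\|v(C^b)\|+\eta\|v(C^1)\|.
\end{align*}
Since $2(1+\sqrt3)^2e^{1/2}<25$, it follows that
\begin{align}\label{eq:local}
\|v'(C)-v(C^0)-v(C^1)\|^2\le25\min\{a(C^0),a(C^1)\}+\frac{d}{2(m+1)}\,a(C^1).
\end{align}

For a cell $B$ of level less than $j$, define the relative change
\begin{align*}
\rho_i(B)\deq\frac{\|u'(B)-u(B)\|^2}{Z(B)}.
\end{align*}
Let $B$ be a $(j-1)$-cell. Then $Z(B)\rho_i(B)$ is the sum of the left-hand sides of \eqref{eq:local} over the primed children $C$ of $B$. We now let $i$ range over $D_j$, and identify the original children of $B$ with their loss patterns in $\{0,1\}^{D_j}$. The pairs $(C^0,C^1)$ with both members nonempty run once through the edges of the one-inclusion graph of these patterns. Also, a child with $m+1\ge1$ mistakes on $D_j$ occurs as $C^1$ for exactly $m+1$ indices $i$, and a child with no mistakes never does. Proposition~\ref{prop:edges}, applied to $p=a/Z(B)$, therefore gives
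\begin{align}\label{eq:level_sum}
\sum_{i\in D_j}\rho_i(B)\le25d+\frac d2\le26d.
\end{align}

\medskip\noindent\textit{Step 3: The coarser levels.} Fix $i\in D_j$ again. By \eqref{eq:merge_norm}, each primed $j$-cell satisfies $a'(C)\ge\max_ba(C^b)\ge\frac12(a(C^0)+a(C^1))$. Thus $Z'(B)\ge Z(B)/2$ for every $(j-1)$-cell $B$. For $1\le k<j$, a $k$-cell satisfies $a'(B)/a(B)=(Z'(B)/Z(B))^{\tau_k}$ with $\tau_k\le1/2$. By downward induction, every $k$-cell $B$ with $0\le k<j$ satisfies
\begin{align*}
\frac{\|u'(B)\|}{\|u(B)\|}=\sqrt{\frac{Z'(B)}{Z(B)}}\ge\frac1{\gamma_k},\qquad\gamma_k\deq2^{2^{k-j}}.
\end{align*}
For $1\le k<j$, Proposition~\ref{prop:radial} now gives $\|v'(B)-v(B)\|^2\le\gamma_k\,a(B)\rho_i(B)$. Summing over the children of a $(k-1)$-cell, we obtain
\begin{align*}
\rho_i(C_{k-1})\le\gamma_k\,\E[\rho_i(C_k)|C_{k-1}],
\end{align*}
where $C_0,\dots,C_r$ is the random chain that defines $G$. At the root, the same proposition with $\tau=0$ gives $\hel^2(G,G^{\setminus i})\le\gamma_0\rho_i(C_0)$. Since $\gamma_0\cdots\gamma_{j-1}\le2$,
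\begin{align*}
\hel^2(G,G^{\setminus i})\le2\,\E[\rho_i(C_{j-1})].
\end{align*}
The law of $C_{j-1}$ does not depend on $i$. By \eqref{eq:level_sum}, the indices in $D_j$ contribute at most $52d$ in total. Indices in no layer contribute nothing, so summing over $j$ completes the proof.

\paragraph{Proof of Lemma~\ref{lm:accuracy}.} For any chain of cells $C_0\supseteq\dots\supseteq C_r$, put $p_j\deq a(C_j)/Z(C_{j-1})$. Since $t_j\tau_j=t_{j+1}$, the definition of the weights gives the telescoping identity
\begin{align*}
\sum_{j=1}^rt_j\log\frac1{p_j}=\sum_{j=1}^rt_j\varphi(m_j(C_j))+t_1\log Z(C_0).
\end{align*}
Applying it to the chain of a hypothesis with no mistakes shows that $\log Z(C_0)\ge0$. Hence every chain satisfies
\begin{align*}
0\le\sum_{j=1}^rt_j\varphi(m_j(C_j))\le\sum_{j=1}^rt_j\log\frac1{p_j}.
\end{align*}
The children of a $(j-1)$-cell have distinct loss patterns on $D_j$, so their number is bounded by \eqref{eq:sauer} with $N=|D_j|$. For the random chain, Proposition~\ref{prop:surprisal}, applied conditionally on $C_{j-1}$, gives $\|\log(1/p_j)\|_{L^2}\le d\log(e+e|D_j|/d)+\sqrt2$. The triangle inequality in $L^2$ finishes the proof.

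\subsection{Proofs for Section~\ref{sec:votes}}

\paragraph{Proof of Theorem~\ref{thm:vote}.} Fix any sample $s$. Given $W_1,\dots,W_{k-1}$, the layer of an index in \eqref{eq:layers} depends only on its own example. Therefore, if round $k$ on $s$ uses the measure $G$, then round $k$ on $s\setminus i$, with the same past, uses $G^{\setminus i}$. Apply Proposition~\ref{prop:chain} with $\mu=P^{(r)}_s$ and $\nu=P^{(r)}_{s\setminus i}$, and sum over $i$. All the expectations are under the same measure $\mu$, so Lemma~\ref{lm:sensitivity} gives
\begin{align*}
\sum_{i=1}^n\hel^2\big(P^{(r)}_s,P^{(r)}_{s\setminus i}\big)\le10(2r-1)\cdot52\,dr\le1040\,dr^2.
\end{align*}
Together with Proposition~\ref{prop:lsi}, this proves \eqref{eq:vote_info}.

Now let $s$ be realizable. Since $e^4\max\{x,1\}\ge20+5x$ for $x\ge0$, induction on $j$ in \eqref{eq:parameters} gives
\begin{align*}
\lambda_j\ge20+5\log^{(r+1-j)}(n/d),\qquad1\le j\le r.
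\end{align*}
In particular, $n\le de^{\lambda_r}$. Let $M_j^k$ be the number of mistakes of $W_k$ on $D_j^k$. We prove by induction on $k$ that, for all $j$,
\begin{align}\label{eq:induction}
\E|D_j^k|\le de^{\lambda_j}\qquad\text{and}\qquad\E[M_j^k]\le\frac{9d\lambda_j^4}{\lambda^2}.
\end{align}
Assume that both bounds hold in all rounds before $k$. The first bound holds for $j=r$ because $|D_r^k|\le n$. For $j<r$, every index in $D_j^k$ was misclassified in some earlier round while it belonged to layer $j+1$. Thus
\begin{align*}
\E|D_j^k|\le\sum_{k'<k}\E[M_{j+1}^{k'}]\le\frac{18rd\lambda_{j+1}^4}{\lambda^2}\le rd\,e^{4\lambda_j/5}\le de^{\lambda_j},
\end{align*}
where we have used $\lambda\ge20$ and $r\le e^{\lambda/5}\le e^{\lambda_j/5}$.

For the second bound, note that $\log^2x$ is concave on $[e,\infty)$. Jensen's inequality and the first bound give
\begin{align*}
d\,\big\|\log(e+e|D_j^k|/d)\big\|_{L^2}+\sqrt2\le d\log(e+e^{1+\lambda_j})+\sqrt2\le d(\lambda_j+3).
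\end{align*}
Apply Lemma~\ref{lm:accuracy} conditionally on $W_1,\dots,W_{k-1}$, and then take $L^2$ norms over the past. Since $\lambda_j\ge2^{j-1}\lambda$,
\begin{align*}
\Bigg\|\sum_{j=1}^rt_j\varphi(M_j^k)\Bigg\|_{L^2}\le d\sum_{j=1}^r\frac{\lambda_j+3}{\lambda_j^2}\le\frac{2.3\,d}{\lambda}.
\end{align*}
Every term on the left is nonnegative, and $\sqrt{dm}\le d+\varphi(m)$. Therefore
\begin{align*}
\sqrt{d\,\E[M_j^k]}\le d+\frac{2.3\,d\lambda_j^2}{\lambda}\le\frac{3d\lambda_j^2}{\lambda},
\end{align*}
which completes the proof of \eqref{eq:induction}.

Finally, if $V$ fails on $z_i$, then $i$ belonged to the first layer in the round in which it was misclassified for the $r$th time. The expected number of such indices is at most $\sum_k\E[M_1^k]\le9(2r-1)d\lambda^2$, which gives \eqref{eq:vote_errors}.

\paragraph{Proof of Corollary~\ref{cor:linear}.} Take $r=q+1$ and return ${\rm maj}_V$. The bound on CMI follows from \eqref{eq:vote_info} by data processing. The bound on empirical risk follows from \eqref{eq:vote_errors} and the inequality $(\log^{(q+1)}x)^2\le\log^{(q)}x$.

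\subsection{Proofs for Section~\ref{sec:interpolation}}

\paragraph{Proof of Theorem~\ref{thm:interpolate}.} A realizable sample does not give two labels to one point, so the corrections are well defined, and the corrected classifier fits the sample. For $r=\log^*(n/d)$ we have $\lambda\le25+5\log r\le25\sqrt r$. The right-hand side of \eqref{eq:vote_errors} is therefore at most $M\deq11250\,dr^2$.

Fix an arbitrary supersample $\tilde s$, and let $R\in\{0,1\}$ indicate whether $\tilde s^\eps$ is realizable. For $v\in\cW^{2r-1}$, define
\begin{align*}
K(v)\deq\{i:v\text{ fails on }z_i^1\text{ or on }z_i^{-1}\},\qquad N(v,\eps)\deq\big|\{i:v\text{ fails on }z_i^{\eps_i}\}\big|.
\end{align*}
By Theorem~\ref{thm:vote},
\begin{align}\label{eq:J}
J\deq I(V,R;\eps)\le2080\,dr^2+\log2,\qquad\E[R\,N(V,\eps)]\le M.
\end{align}
The output classifier $W$ is determined by $V$, by $R$, and, when $R=1$, by the signs $(\eps_i)_{i\in K(V)}$. Data processing and the chain rule give
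\begin{align}\label{eq:list_cost}
I(W;\eps)\le J+\E\big[R\,|K(V)|\big]\log2.
\end{align}

It remains to decorrelate $(V,R)$ from $\eps$. For fixed $v$ and uniform $\eps$, the indices in $K(v)$ contribute to $N(v,\eps)$ independently, each with probability at least $1/2$. Hence $\E[2^{-N(v,\eps)}]\le(3/4)^{|K(v)|}$, and the function
\begin{align*}
f(v,b,\eps)\deq b\Big(|K(v)|\log\tfrac43-N(v,\eps)\log2\Big)
\end{align*}
satisfies $\E[e^{f(v,b,\eps)}]\le1$ for every fixed $v$ and $b\in\{0,1\}$. The Donsker--Varadhan inequality, applied to the joint law of $((V,R),\eps)$ and the product of its two marginals, gives $\E[f(V,R,\eps)]\le J$. Combining this with \eqref{eq:J}, we get
\begin{align*}
\E\big[R\,|K(V)|\big]\log\tfrac43\le J+M\log2.
\end{align*}
Substitution into \eqref{eq:list_cost} yields $I(W;\eps)\le4J+2M\lesssim dr^2$. Taking the supremum over $\tilde s$, we obtain \eqref{eq:main}.

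\end{document}
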